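# PROPER INTRINSIC PRIORS FOR INVARIANT NESTED MODELS AND FOR NONNESTED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

### Abstract

Berger and Pericchi (1996a) showed that the arithmetic intrinsic Bayes factor corresponds to proper priors when the models are nested and the default prior of the smaller model is proper. We relax both hypotheses. For nested group-invariant models, that prior need only be proper apart from a right Haar factor. For two overlapping affine submodels of a regular exponential family, either continuous or finite with a boundary condition, we find all continuous intrinsic priors whenever the limiting correction factor is positive and locally Lipschitz.

The main result concerns any two distinct normal linear models with unknown variance, reference priors, a replicated design, and training samples that create no spurious nesting. There is then an exponent $p\in[-1,1]$, depending only on the design and the models, such that the intrinsic Bayes factor formed with the power mean of order $p$ is asymptotically equal to the Bayes factor of two proper priors. The exponent is $\pm1$, giving the arithmetic rule, exactly when the models are nested. A similar result, with a real exponent, holds in the finite case for proper default priors.

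## 1. INTRODUCTION

### 1.1 When Is an Intrinsic Bayes Factor a Bayes Factor?

The case for the intrinsic Bayes factor (IBF) rests on its agreement, in large samples, with the Bayes factor of fixed *intrinsic priors*. Theorem 1 of Berger and Pericchi (1996a), hereafter BP, says that these priors are probability distributions if

(i) $M_1$ is nested in $M_2$;

(ii) the default prior of $M_1$ is proper;

(iii) the training samples are averaged arithmetically.

Hypothesis (ii) excludes an unknown variance with its usual prior, and (i) excludes most pairs of models in variable selection. We remove (ii) under invariance, and we remove both (i) and (ii) for normal linear models.

Without nesting, (iii) must then be given up as well, because the arithmetic average diverges whichever model is regarded as the more complex. We show that the full conclusion of the theorem is restored by a mean lying between these two choices.

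### 1.2 Preliminaries

Model $M_i$ has parameter space $\Theta_i$, a $\sigma$-finite default prior $\pi_i^N$, and marginal density $m_i^N$. We identify a parameter value with the distribution it indexes. Let $B_{21}^N=m_2^N/m_1^N$ for the full data. For a training sample $x$, put
$$b(x)=m_1^N(x)/m_2^N(x).$$
Training samples are assumed to satisfy $0<m_i^N(x)<\infty$ with probability one under every parameter value, as in Assumption 0 of Berger and Pericchi (2004).

**Definition 1.** The *power IBF* of order $p$, based on training samples $x(1),\dots,x(L)$, is
$$B_{21}^{[p]}=B_{21}^N\Big(\frac1L\sum_{\ell=1}^L b(x(\ell))^p\Big)^{1/p},\tag{1.1}$$
with the geometric mean used when $p=0$.

Thus $p=1$ and $p=0$ give the arithmetic and geometric IBFs of BP. The choice $p=-1$ gives the arithmetic IBF with $M_1$ treated as the more complex model.

The large-sample value of the correction factor in (1.1) is
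$$B_p^*(\theta)=\big(E_\theta\, b(X)^p\big)^{1/p},\qquad B_0^*(\theta)=\exp E_\theta\log b(X),\tag{1.2}$$
where $X$ is a generic training sample. When there are several training designs, the design is a component of $X$, drawn with its limiting frequency.

Let $\psi_i(\theta)$ be the Kullback–Leibler projection of $\theta$ on $\Theta_i$, so that $\psi_i$ is the identity on $\Theta_i$. Equations (4.4) and (4.5) of BP then take the following form.

**Definition 2.** An *intrinsic pair* for a limiting correction factor $B^*$ consists of priors $\pi_i^I=u_i\pi_i^N$, with $0<u_i<\infty$, such that
$$u_2(\psi_2\theta)=B^*(\theta)\,u_1(\psi_1\theta)\qquad\text{for all }\theta\in\Theta_1\cup\Theta_2.\tag{1.3}$$
The pair is *continuous* if $u_1$ and $u_2$ are, and *proper* if both priors have mass one. Its Bayes factor is denoted by $B_{21}^I$.

A common factor does not affect (1.3), so propriety amounts to having masses that are finite and *equal*. If the masses are finite and that of $\pi_2^I$ is $\kappa$ times that of $\pi_1^I$, then the IBF divided by $\kappa$ has a proper pair.

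### 1.3 Relationship to Earlier Work

#### 1.3.1 Nested Models

Dmochowski (1996) and Moreno (1997) study the class of solutions of (1.3) for nested models. Berger and Pericchi (1996b) obtain conditionally proper intrinsic priors for nested normal linear models. For improper $\pi_1^N$, Moreno, Bertolino and Racugno (1998) represent the intrinsic priors as limits of proper ones.

Our Theorem 1 gives priors that are themselves proper, for a general group. Its short proof combines the expected posterior representation of Pérez and Berger (2002) with right Haar measure, whose role for training samples was shown by Berger, Pericchi and Varshavsky (1998).

#### 1.3.2 Nonnested Models

The closest work is Cano, Kessler and Moreno (2004). They reduce (1.3) to one homogeneous linear functional equation, and they examine location, scale and location-scale models. Berger and Mortera (1999) treat one-sided hypotheses. The integral priors of Cano, Salmerón and Robert (2008) apply without nesting, but solve different equations. We know of no earlier theorem giving proper solutions of (1.3) for general nonnested linear models.

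Two tools in Section 3 are classical. One is the solution of a functional equation by summing along orbits (Kuczma, Choczewski and Ger, 1990). The other is the method of alternating projections (Bregman, 1967; Csiszár, 1975).

#### 1.3.3 Other Averages

BP observe that the geometric IBF lacks the propriety property in nested problems. Wang and Pericchi (2020) correct it by a constant in the normal mean problem. Betancourt, Clare and Pericchi (2026) bound all averages at once by using extreme training samples. Here, instead, propriety is used to select the average.

### 1.4 Preview

Section 2 treats nested models with improper default priors. Section 3 solves (1.3) for overlapping exponential families. Section 4 contains the main result, Theorem 3, and its counterpart for finite sample spaces. Section 5 summarizes the results and their limitations. The technical estimates are proved in the appendices.

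## 2. PROPER INTRINSIC PRIORS FOR NESTED MODELS

If $\Theta_1\subset\Theta_2$, then (1.3) reduces to $u_2=B^*\cdot(u_1\circ\psi_1)$. Only the masses are in question.

**Condition G.** A second countable, locally compact group $G$ acts measurably on the training samples and on $\Theta_2$, and the following hold.

(i) If $X\sim P_\theta$, then $gX\sim P_{g\theta}$. Also $\psi_1(g\theta)=g\psi_1(\theta)$.

(ii) The $M_2$ posterior is equivariant: $\pi_2^N(gA\mid gx)=\pi_2^N(A\mid x)$.

(iii) $\Theta_1=G\times\Omega$, with $G$ acting by left multiplication on the first factor. Moreover $\pi_1^N=\rho\otimes\zeta$, where $\rho$ is a right Haar measure and $\zeta$ is a probability measure.

Part (ii) is the usual consequence of relative invariance of $\pi_2^N$. Let $\gamma(\theta)$ be the $G$-coordinate of $\psi_1(\theta)$.

**Theorem 1.** *Suppose that $\Theta_1\subset\Theta_2$, Condition G holds, and $B_1^*$ is finite. For every positive $h$ on $G$ with $\int h\,d\rho=1$, the functions*
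$$u_1=h\circ\gamma,\qquad u_2=B_1^*\cdot(h\circ\gamma)\tag{2.1}$$
*define a proper intrinsic pair for the arithmetic IBF. If $\Omega$ is a single point and $b(X)$ is nondegenerate under every $\theta\in\Theta_2$, then no power IBF with $p<1$ has a proper pair.*

*Proof.* Equation (1.3) holds, and $\pi_1^I$ has mass one. By Tonelli's theorem,
$$\int u_2\,d\pi_2^N=\int m_1^N(x)\int h(\gamma(\theta))\,\pi_2^N(d\theta\mid x)\,dx .$$
Draw $X$ from $P_{(g,\omega)}$, and then $\theta$ from $\pi_2^N(\cdot\mid X)$. By (i) and (ii), $\gamma(\theta)$ is distributed as $g\Gamma_\omega$, where the law of the random group element $\Gamma_\omega$ does not depend on $g$. Right invariance now gives
$$\int u_2\,d\pi_2^N=\int_\Omega E\Big[\int_G h(g\Gamma_\omega)\,\rho(dg)\Big]\zeta(d\omega)=1 .$$

If $\Omega$ is a point, a proper pair of order $p$ must have $u_1=h$ for some such $h$, and $u_2=B_p^*\cdot(h\circ\gamma)$. For $p<1$, nondegeneracy gives $B_p^*<B_1^*$. The mass of $\pi_2^I$ is therefore less than one. □

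Taking $G$ trivial recovers the theorem of BP for limits of the form (1.2).

**Example 1.** In the failure time problem of BP, let $M_1$ be exponential with mean $\theta$ and prior $1/\theta$. Let $M_2$ be Weibull with scale $\eta$, shape $\beta$ and prior $1/(\eta\beta)$. Training samples have size two, and $b$ is bounded. Condition G holds for the scale group, with $\gamma$ equal to the mean of the distribution. Thus the arithmetic IBF has proper intrinsic pairs, although both default priors are improper.

## 3. INTRINSIC PRIORS FOR NONNESTED MODELS

### 3.1 Overlapping Exponential Families

Some relation between the models is needed, as the following example shows.

**Example 1 (continued).** Replace the Weibull model by the lognormal model with its reference prior. By (4.11) and (4.12) of BP, $\psi_1\psi_2\theta=a\theta$, where $\log a\approx0.245$. Since $b$ is scale invariant, (1.3) forces $u_1(a\theta)=w\,u_1(\theta)$ for a constant $w>0$. The masses of the intervals $[a^j,a^{j+1})$, $j\in\mathbb Z$, are then proportional to $w^j$, and their sum is infinite. No power IBF has a proper pair.

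We therefore consider models with at least one distribution in common. Let the observations be i.i.d. from a minimal regular exponential family with densities $\exp\{\theta^tT(x)-\Lambda(\theta)\}$ and open natural parameter space $\Theta$. Suppose that
$$\Theta_i=\Theta\cap A_i,\qquad \Theta_c=\Theta_1\cap\Theta_2\ne\emptyset,$$
where $A_1$ and $A_2$ are affine subspaces. Put $A_c=A_1\cap A_2$, and let $\mathcal L_i$ be the linear space parallel to $A_i$, for $i=1,2,c$.

**Condition E.** The models are as just described, and one of the following holds.

(i) For every $v\ne0$, the distribution of $v^tT$ has no atoms.

(ii) The sample space is finite, and $\overline{\Theta}_1\cap\overline{\Theta}_2=\overline{\Theta}_c$, where closures are taken in the probability simplex.

Case (i) includes normal linear models and Gaussian graphical models. Case (ii) includes any two patterns of equalities among several binomial probabilities.

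In a minimal regular family, $\Lambda$ is smooth with positive definite Hessian, and $\nabla\Lambda$ is a diffeomorphism of $\Theta$ onto the interior of the convex support of $T$ (Brown, 1986, Chapters 2 and 3). Apply this to the three subfamilies. It shows that $\psi_i\theta$ is the unique point of $\Theta_i$ with
$$\nabla\Lambda(\psi_i\theta)-\nabla\Lambda(\theta)\perp\mathcal L_i,\qquad i=1,2,c,\tag{3.1}$$
and that $\psi_i$ is smooth. In particular, $\psi_c\psi_i=\psi_c$.

The Kullback–Leibler divergence is $D(\theta,\eta)=\Lambda(\eta)-\Lambda(\theta)-\nabla\Lambda(\theta)^t(\eta-\theta)$. By (3.1),
$$D(\theta,\eta)=D(\theta,\psi_i\theta)+D(\psi_i\theta,\eta),\qquad\eta\in\Theta_i.\tag{3.2}$$

### 3.2 The General Continuous Solution

For $\theta$ in one model, let $\theta'$ be its projection on the other. Define the *orbit* of $\theta$ by $\theta^{(0)}=\theta$ and $\theta^{(k+1)}=(\theta^{(k)})'$. Points of $\Theta_c$ have constant orbits.

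**Theorem 2.** *Suppose that Condition E holds and that $B^*$ is positive and locally Lipschitz on $\Theta_1\cup\Theta_2$. Then*
$$S(\theta)=\sum_{k=0}^\infty\log\frac{B^*(\theta^{(2k)})}{B^*(\theta^{(2k+1)})}\tag{3.3}$$
*converges absolutely and locally uniformly on each $\Theta_i$. The continuous intrinsic pairs are exactly*
$$u_1(\theta)=h(\xi)\,e^{-S(\theta)},\qquad u_2(\theta)=h(\xi)\,B^*(\xi)\,e^{S(\theta)},\qquad \xi=\psi_c\theta,\tag{3.4}$$
*where $h$ is any positive continuous function on $\Theta_c$.*

*Proof.* By Lemma A1, orbits starting in a compact set enter a fixed compact set within a bounded number of steps, and then approach $\psi_c\theta$ at a uniform geometric rate. Since $\log B^*$ is Lipschitz on compact sets, the series converges as stated. Hence $S$ is continuous on each $\Theta_i$.

Adding the series for $\theta$ and for $\theta'$ gives the telescoping identity
$$S(\theta)+S(\theta')=\log B^*(\theta)-\log B^*(\xi).\tag{3.5}$$
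The points $\psi_1\theta$ and $\psi_2\theta$ are $\theta$ and $\theta'$ in some order. Thus (3.4) satisfies
$$\frac{u_2(\psi_2\theta)}{u_1(\psi_1\theta)}=B^*(\xi)\,e^{S(\theta)+S(\theta')}=B^*(\theta).$$

Conversely, divide any continuous solution by the solution with $h=1$. By (1.3), the two quotients agree on $\Theta_c$ and together form a function that is constant along every orbit. By continuity, its value at $\theta$ equals its value at $\psi_c\theta$. This gives (3.4). □

When $\Theta_1\subset\Theta_2$ and $h=1$, formula (3.4) is the nested solution (4.7) of BP.

## 4. PROPER INTRINSIC PRIORS FOR NONNESTED MODELS

### 4.1 The Role of the Exponent

**Example 2.** Let an observation be $\mathcal N_{d_1+d_2}(\mu,I)$, with $d_1,d_2\ge1$. Under $M_1$ only the first $d_1$ means may be nonzero, and under $M_2$ only the last $d_2$. Use flat priors and single observations as training samples.

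Let $\varphi$ be the standard normal density and $\varepsilon\sim\mathcal N(0,1)$. For $|p|<1$, put
$$F_p(t)=\big(E\varphi(t+\varepsilon)^p\big)^{1/p}=(2\pi)^{-1/2}(1+p)^{-1/(2p)}e^{-t^2/(2+2p)} .$$
Then (1.3) is solved by $u_1=\prod_{j\le d_1}F_{-p}(\mu_j)$ and $u_2=\prod_{j>d_1}F_p(\mu_j)$. Their masses are
$$e^{-d_1\chi(-p)}\quad\text{and}\quad e^{-d_2\chi(p)},\qquad\text{where }\chi(p)=\frac{(1-p)\log(1+p)}{2p}.$$

The function $\chi$ decreases strictly from $\infty$ to $0$ on $(-1,1)$. Hence exactly one exponent equalizes the masses, and it has the sign of $d_2-d_1$. For $d_1=1$ and $d_2=2$, it is about $0.227$.

### 4.2 Normal Linear Models

Suppose that a design with $s$ points is replicated $n$ times, giving i.i.d. observations from $\mathcal N_s(\mu,\sigma^2I)$. Under $M_i$, the mean $\mu$ lies in a subspace $V_i$ of dimension $k_i$, and the default prior is the reference prior $d\mu\,d\sigma/\sigma$. Condition E(i) holds with $T(y)=(y,|y|^2)$.

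A *training design* $a$ is a multiset of $m$ design points. Let $\mu_a\in\mathbb R^m$ be the corresponding vector of means, and put $V_{ia}=\{\mu_a:\mu\in V_i\}$. In (1.1) we use all subsamples whose design belongs to a fixed nonempty set $\mathcal A$.

**Condition T.** The common size $m$ exceeds $\max(k_1,k_2)$. For every $a\in\mathcal A$, we have $\dim V_{ia}=k_i$, and $V_{ia}\subset V_{ja}$ only if $V_i\subset V_j$.

The requirements on size and dimension make the training samples proper. The last requirement says that they create no nesting that is absent from the full design. Condition T holds whenever the training samples are proper for an encompassing linear model, as in BP's analysis of the Hald data. It also permits the minimal size $m=\max(k_1,k_2)+1$.

Write $\|\mu\|^2=|\mu|^2/s$ and $\langle\lambda\rangle=(1+\|\lambda\|^2)^{1/2}$. Let $V_c=V_1\cap V_2$. Let $W_i$ be the orthogonal complement of $V_c$ in $V_i$, and put $d_i=\dim W_i$. Parameterize $M_i$ by
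$$\mu=\alpha+\sigma\lambda,\qquad \tau=\sigma\langle\lambda\rangle,\qquad \alpha\in V_c,\ \lambda\in W_i .\tag{4.1}$$
Then $\psi_c(\mu,\sigma)=(\alpha,\tau)$, and $\lambda$ is the standardized effect that is particular to $M_i$.

**Theorem 3.** *Suppose that $V_1\ne V_2$ and that Condition T holds. There is an exponent $p^*\in[-1,1]$, depending only on $V_1$, $V_2$ and $\mathcal A$, for which the power IBF has a continuous proper intrinsic pair. For every such pair and every $\theta\in\Theta_1\cup\Theta_2$,*
$$B_{21}^{[p^*]}\big/B_{21}^I\longrightarrow1\quad\text{in }P_\theta\text{-probability as }n\to\infty.\tag{4.2}$$
*More precisely, the following hold.*

*(i) If $V_1\subset V_2$, the only such exponent is $1$. If $V_2\subset V_1$, it is $-1$.*

*(ii) If the models are nonnested, there is no intrinsic pair for $p=\pm1$. For $|p|<1$ there are positive integrable functions $q_{ip}$ on $W_i$ such that the continuous intrinsic pairs are exactly*
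$$\pi_i^I=f(\alpha,\tau)\,q_{ip}(\lambda)\,d\alpha\,d\tau\,d\lambda,\qquad i=1,2,\tag{4.3}$$
*with $f$ positive and continuous.*

*(iii) In case (ii), the ratio $\kappa(p)=\int q_{2p}\big/\int q_{1p}$ is continuous on $(-1,1)$. It tends to $0$ as $p\downarrow-1$ and to $\infty$ as $p\uparrow1$. The possible exponents $p^*$ are the roots of $\kappa(p)=1$.*

*Proof.* **Step 1: the correction factor.** Let $r_{ia}(y)$ be the Euclidean distance from $y$ to $V_{ia}$, and let $\nu_i=m-k_i$ be the codimension of that space. Integrating out $\mu$ and $\sigma$ gives, for design $a$,
$$b_a(y)=c_a\,r_{2a}(y)^{\nu_2}\,r_{1a}(y)^{-\nu_1},\qquad c_a>0.\tag{4.4}$$
The function $r_{ia}^{-\beta}$ is locally integrable exactly when $\beta<\nu_i$. Hence $B_p^*$ is positive, finite and smooth for $|p|<1$.

If $V_1\subset V_2$, then $b_a\le c_ar_{1a}^{-(\nu_1-\nu_2)}$, so the same is true of $B_1^*$. If $V_1\not\subset V_2$, Condition T provides a point of $V_{1a}\setminus V_{2a}$. Near that point $b_a$ is not integrable, so $B_1^*\equiv\infty$. Likewise $B_{-1}^*\equiv0$ if $V_2\not\subset V_1$. This proves the first claim of (ii).

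Suppose that $V_1\subset V_2$. Condition G holds for the group of maps $y\mapsto\alpha_a+\tau y$, with $\alpha\in V_1$ and $\tau>0$. Its right Haar measure is $d\alpha\,d\tau/\tau$, and $\Omega$ is a point. Theorem 1, with $h$ continuous, proves the first half of (i). Interchanging the models proves the second half.

In Steps 2–4 the models are nonnested and $|p|<1$.

**Step 2: the form of the solutions.** Let $H_p(\lambda)$ be the value of $B_p^*$ at mean $\lambda$ and variance one. By (4.4),
$$B_p^*(\mu,\sigma)=\sigma^{d_1-d_2}H_p(\lambda)=\tau^{d_1-d_2}\langle\lambda\rangle^{d_2-d_1}H_p(\lambda).\tag{4.5}$$
Let $Q$ denote orthogonal projection on the mean space of the other model. The map $\theta\mapsto\theta'$ fixes $(\alpha,\tau)$ and sends $\lambda$ to
$$\lambda'=Q\lambda\big/\langle\lambda-Q\lambda\rangle.\tag{4.6}$$
Thus the series (3.3) is a function $S_p(\lambda)$ of $\lambda$ alone.

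In the coordinates (4.1), the reference prior is $\tau^{d_i-1}\langle\lambda\rangle^{-d_i}\,d\alpha\,d\tau\,d\lambda$. Theorem 2 therefore gives (4.3), with $f=\tau^{d_1-1}h$ and
$$q_{1p}=\langle\lambda\rangle^{-d_1}e^{-S_p(\lambda)},\qquad q_{2p}=H_p(0)\langle\lambda\rangle^{-d_2}e^{S_p(\lambda)}.$$
Using (3.5) and (4.5), we can rewrite these as
$$q_{1p}(\lambda)=\frac{H_p(0)\,e^{S_p(\lambda')}}{\langle\lambda\rangle^{d_2}H_p(\lambda)},\qquad q_{2p}(\lambda)=\frac{H_p(\lambda)\,e^{-S_p(\lambda')}}{\langle\lambda\rangle^{d_1}}.\tag{4.7}$$

**Step 3: the rest of the orbit has a bounded effect.** Since $W_1\cap W_2=\{0\}$, there is $\varrho<1$ with $\|Q\lambda\|\le\varrho\|\lambda\|$ on $W_1\cup W_2$. Put $R=(1-\varrho^2)^{-1/2}$. By (4.6),
$$\|\lambda'\|\le R,\qquad\|\lambda'\|\le\varrho\|\lambda\|.$$
So one projection brings every $\lambda$ into the ball of radius $R$, and the orbit then contracts geometrically.

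By Lemma A3, $\log H_p$ is Lipschitz on this ball, with a constant that does not depend on $p\in(-1,1)$. The same is true of $\log(\langle\lambda\rangle^{d_2-d_1}H_p)$. The series for $S_p(\lambda')$ is therefore dominated by a fixed geometric series. Consequently $S_p(\lambda')$ is continuous in $p$, and
$$\sup_{|p|<1}\ \sup_{\lambda\in W_1\cup W_2}|S_p(\lambda')|<\infty.\tag{4.8}$$

**Step 4: the masses.** Define
$$I_1(p)=\int_{W_1}\frac{d\lambda}{\langle\lambda\rangle^{d_2}H_p(\lambda)},\qquad I_2(p)=\int_{W_2}\frac{H_p(\lambda)}{\langle\lambda\rangle^{d_1}}\,d\lambda .$$
Both are finite by Lemma A4. Together with (4.7) and (4.8), this completes the proof of (ii).

Power means increase with their order, so $H_{-p_0}\le H_p\le H_{p_0}$ for $|p|\le p_0<1$. Dominated convergence then shows that both masses, and hence $\kappa$, are continuous.

In the rest of this step, $c$ and $C$ are positive constants independent of $p$. By (4.7) and (4.8),
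$$c\,\frac{I_2(p)}{H_p(0)I_1(p)}\le\kappa(p)\le C\,\frac{I_2(p)}{H_p(0)I_1(p)}.$$
Restricting the integrals to the ball of radius $R$ and using Lemma A3 gives $I_2(p)\ge cH_p(0)$ and $I_1(p)\ge c/H_p(0)$. Hence
$$\frac{c}{I_1(p)}\le\kappa(p)\le C\,I_2(p).\tag{4.9}$$

By Step 1 and Fatou's lemma, $H_p(\lambda)\uparrow\infty$ for every $\lambda$ as $p\uparrow1$. Dominated convergence gives $I_1(p)\to0$, so $\kappa(p)\to\infty$. In the same way, $H_p\downarrow0$ as $p\downarrow-1$, so $I_2(p)\to0$ and $\kappa(p)\to0$.

Thus $\kappa(p)=1$ has a root. At a root, (4.3) is proper once $f$ is taken integrable and suitably normalized. Away from the roots, no choice of $f$ gives equal finite masses. This proves (iii).

**Step 5: asymptotic equivalence.** The models may now be nested or not. Suppose that design $a$ uses the $j$th point $m_j$ times. It occurs in $\prod_j\binom n{m_j}$ training samples, so its relative frequency has a positive limit $w_a$.

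The average of $b_a^{p^*}$ over these samples (of $\log b_a$, if $p^*=0$) is a multisample U-statistic with an integrable kernel. It is an average of means of $\lfloor n/m\rfloor$ i.i.d. copies of that kernel, so it converges in $L^1$ to its expectation. Therefore $B_{21}^{[p^*]}/B_{21}^N\to B_{p^*}^*(\theta)$ in probability.

By Lemma A2, $B_{21}^I/B_{21}^N\to u_2(\psi_2\theta)/u_1(\psi_1\theta)$. The two limits are equal by (1.3). □

Three consequences for nonnested linear models deserve mention.

First, for each $|p|<1$, the constant $\kappa(p)$ is the only divisor that gives the power IBF a continuous proper pair. This applies in particular to the geometric IBF.

Second, the encompassing arithmetic IBF, which BP recommend for linear models, also has a continuous proper pair after division by a unique constant. The proof is in Appendix 2.

Third, suppose that $k_1=k_2$ and that, for each $a\in\mathcal A$, the form $|\mu_a|^2$ is proportional to $\|\mu\|^2$ on $V_1+V_2$. The isometry that fixes $V_c$ and exchanges the principal vectors of $W_1$ and $W_2$ then interchanges the models in the full design and in every training design. Hence $\kappa(-p)=1/\kappa(p)$, and so $\kappa(0)=1$. In this case the unadjusted geometric IBF has proper intrinsic priors.

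### 4.3 Finite Sample Spaces

For discrete data the default priors are often proper, and nonempty training samples are used to link the two models (see Consonni, Forster and La Rocca, 2013).

**Theorem 4.** *Suppose that Condition E(ii) holds and that $\pi_1^N$ and $\pi_2^N$ are proper with full support. Let the training samples be all subsamples of a fixed size $m\ge1$. Then every power IBF has a continuous intrinsic pair with finite masses. For some real $p^*$ there is a continuous proper pair, and (4.2) holds for it.*

*Proof.* If $b\equiv1$, take $u_1=u_2=1$. Otherwise $0<b_{\min}<1<b_{\max}<\infty$, because $m_1^N$ and $m_2^N$ are positive probability functions on a finite set.

The function $g_p=\log B_p^*$ lies between $\log b_{\min}$ and $\log b_{\max}$. Its gradient is
$$\nabla g_p(\theta)=\int_0^1\operatorname{Cov}_{\theta,tp}\Big(\sum_{j=1}^mT(X_j),\ \log b(X)\Big)dt,$$
where the covariance is under the law of the training sample tilted by $b^{tp}$. This is bounded uniformly in $p$ and $\theta$.

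If $\psi_c\theta$ lies in a compact set $K$, the cell probabilities of $\psi_c\theta$ are bounded below, so $D(\theta,\psi_c\theta)$ is bounded. Lemma A1 thus applies to all these $\theta$ at once. Use the bound on $g_p$ for the initial terms of (3.3), and the bound on $\nabla g_p$ for the others. The series is then dominated by a summable sequence that depends only on $K$.

It follows that $S_p(\theta)$ is continuous in $p$. Since a locally bounded function on $\Theta_c$ has a continuous majorant, we also have $|S_p(\theta)|\le M(\psi_c\theta)$ for a continuous $M$ that is independent of $p$. As $p\to\pm\infty$, $g_p$ tends pointwise to $\log b_{\max}$ or $\log b_{\min}$, and therefore $S_p\to0$ pointwise.

In (3.4), take $h=\min(1,e^{t-M})$. Then $u_1\le e^t$ and $u_2\le b_{\max}e^t$. Both masses are thus finite and continuous in $p$. Their ratio tends to $b_{\max}r_t$ as $p\to\infty$ and to $b_{\min}r_t$ as $p\to-\infty$, where
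$$r_t=\int h\circ\psi_c\,d\pi_2^N\Big/\int h\circ\psi_c\,d\pi_1^N .$$
Since $r_t\to1$ as $t\to\infty$, we can fix $t$ with $b_{\min}r_t<1<b_{\max}r_t$. Some $p^*$ then equalizes the masses.

Finally, (4.2) follows as in Step 5 of the proof of Theorem 3. □

## 5. CONCLUSIONS AND RECOMMENDATIONS

**What has been gained:**

1. Under Condition G, the arithmetic IBF for nested models has proper intrinsic priors even when both default priors are improper.

2. Under Condition E, formula (3.4) gives all continuous intrinsic priors for any positive, locally Lipschitz correction factor, without nesting.

3. Under Condition T, any two distinct normal linear models with reference priors can be compared by a power IBF that is, under replication, asymptotically a Bayes factor for proper priors.

**Limitations:**

1. Uniqueness of $p^*$ is proved for nested linear models and in Example 2, but not in general. Finding $p^*$ will usually require numerical integration.

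2. The exponent and the priors depend on the pair of models, so they do not by themselves give coherent comparisons among three or more models.

3. Theorem 2 makes no claim of propriety. Condition E(ii) is a real restriction, and must be checked for a given pair of log-linear or logistic models.

**Recommendations:** For nested linear models, the results support the arithmetic mean. For nonnested linear models, one should discard training designs that violate Condition T, and then either use the exponent $p^*$ or divide the geometric IBF by $\kappa(0)$. Both constants can be computed before the responses are observed.

## APPENDIX 1. Technical Lemmas

**Lemma A1.** *Assume Condition E. Let $K\subset\Theta_c$ be compact and let $R<\infty$. There are an integer $j$, a compact set $K'\subset\Theta$, and constants $C$ and $\varrho<1$ with the following property. If $\theta\in\Theta_1\cup\Theta_2$, $\xi=\psi_c\theta\in K$ and $D(\theta,\xi)\le R$, then*
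$$\theta^{(k)}\in K'\quad\text{and}\quad|\theta^{(k)}-\xi|\le C\varrho^k\qquad\text{for all }k\ge j .$$

*Proof.* Put $\Delta(\theta)=D(\theta,\psi_c\theta)$, and let $\mathcal K$ be the set of points $\theta$ satisfying the hypotheses. We have $\psi_c\theta'=\psi_c\theta$, and (3.2) gives
$$\Delta(\theta')=\Delta(\theta)-D(\theta,\theta').\tag{A.1}$$
Thus orbits starting in $\mathcal K$ remain there.

*Compactness in case (i).* Fix $\xi_0\in\Theta_c$. By (3.2), $D(\theta,\xi_0)$ is bounded on $\mathcal K$. This divergence equals $J(\nabla\Lambda(\theta))$, where
$$J(t)=\sup_v\big\{-\log E_{\xi_0}e^{v^t(T-t)}\big\}.$$
The function $J$ is lower semicontinuous. It grows at least linearly, because the moment generating function is finite near zero.

If $t$ is not interior to the convex support, some $v\ne0$ has $v^t(T-t)\le0$ almost surely. By (i), the inequality is almost surely strict. Taking large multiples of $v$ gives $J(t)=\infty$. The sublevel sets of $J$ are therefore compact subsets of the interior. Hence $\mathcal K$ lies in a compact subset of $\Theta$, and we may take $j=0$.

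*Compactness in case (ii).* By Pinsker's inequality, there is $\epsilon>0$ such that the points of $\mathcal K$ with $\Delta\le\epsilon$ have all cell probabilities bounded away from zero. By minimality, these points lie in a compact subset of $\Theta$.

We claim that $D(\theta,\theta')\ge\delta>0$ on $\mathcal K\cap\{\Delta>\epsilon\}$. If not, that set contains a sequence with $D(\theta_n,\theta_n')\to0$, $P_{\theta_n}\to P$ and $\psi_c\theta_n\to\xi\in K$. Pinsker's inequality puts $P$ in both closures, and hence in $\overline{\Theta}_c$.

By (3.1), $P$ and $P_\xi$ give the same mean to $v^tT$ for every $v\in\mathcal L_c$. These means parameterize $\Theta_c$ homeomorphically. Any sequence in $\Theta_c$ converging to $P$ must therefore converge to $\xi$, so $P=P_\xi$. Then $\Delta(\theta_n)\to0$, a contradiction.

By the claim and (A.1), every orbit in $\mathcal K$ satisfies $\Delta\le\epsilon$ from step $j=\lceil R/\delta\rceil$ onward.

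*The rate.* In either case, choose a compact convex $K'\subset\Theta$ containing $K$ and all the orbits from step $j$ onward. On $K'$, the Hessian of $\Lambda$ is bounded above and below, so $D(\theta,\eta)$ is comparable to $|\theta-\eta|^2$.

Let $\theta$ be a point on one of these orbits, at step $j$ or later. For any $z\in A_c$, (3.1) gives
$$c|\theta-\xi|^2\le(\nabla\Lambda(\theta)-\nabla\Lambda(\xi))^t(\theta-\xi)=(\nabla\Lambda(\theta)-\nabla\Lambda(\xi))^t(\theta-z)\le C|\theta-\xi|\,|\theta-z| .$$
Thus $|\theta-\xi|\le C\operatorname{dist}(\theta,A_c)$.

Place the origin in $A_c$. On $A_1$, the distances to $A_c$ and to $A_2$ are seminorms with the same kernel, so they are equivalent. The same holds with the models interchanged. Hence $|\theta-\xi|\le C|\theta-\theta'|$, and so $D(\theta,\theta')\ge c\,\Delta(\theta)$. By (A.1), $\Delta$ decreases geometrically along the orbit, which proves the lemma. □

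**Lemma A2.** *In the setting of Section 3.1, let the data be i.i.d. from $P_\theta$. Suppose that each $\pi_i^N$ has full support and almost surely gives a proper posterior for large $n$. If each $u_i$ is positive, continuous and $\pi_i^N$-integrable, then, almost surely,*
$$B_{21}^I/B_{21}^N\longrightarrow u_2(\psi_2\theta)/u_1(\psi_1\theta).$$

*Proof.* The left side is the ratio of the posterior means of $u_2$ and $u_1$ under the default priors. Fix a sample path on which the average of $T$ tends to $\nabla\Lambda(\theta)$ and the posteriors are eventually proper.

Choose $n_0$ so that the posterior $\pi'$ under $M_i$ is proper and the average of $T$ is interior to the convex support. The likelihood of the first $n_0$ observations is then bounded, so $\int u_i\,d\pi'<\infty$.

Let $l_n$ be the average log likelihood of the remaining observations. It is concave on $\Theta_i$. It converges locally uniformly to a strictly concave function with its maximum at $\psi_i\theta$. Given a small closed ball $U$ about that point, there are therefore a smaller ball $U'$ and $\delta>0$ such that eventually
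$$\max_{\partial U}l_n\le\inf_{U'}l_n-\delta.$$
By concavity, the same bound holds for $l_n$ outside $U$. The posterior integral of $1+u_i$ over the complement of $U$ is thus at most
$$e^{-(n-n_0)\delta}\int(1+u_i)\,d\pi'\Big/\pi'(U'),$$
which tends to zero. Continuity of $u_i$ completes the proof. □

## APPENDIX 2. Estimates for Linear Models

Assume Condition T and that the models are nonnested. With $\varepsilon\sim\mathcal N_m(0,I)$ and $0<|p|<1$,
$$H_p(\lambda)^p=\sum_{a\in\mathcal A}w_a\,E\,b_a(\lambda_a+\varepsilon)^p .$$

**Lemma A3.** *For each $R$, the gradient of $\log H_p$ is bounded on $\{\|\lambda\|\le R\}$, uniformly in $p\in(-1,1)$.*

*Proof.* The function $b_a$ is homogeneous of degree $k_1-k_2$. Let $\varphi_m$ be the density of $\varepsilon$. In polar coordinates,
$$H_p(\lambda)^p=\sum_aw_a\int_{|v|=1}b_a(v)^p\,\Phi_a(p,v,\lambda)\,dv,$$
where
$$\Phi_a(p,v,\lambda)=\int_0^\infty t^{m-1+p(k_1-k_2)}\varphi_m(tv-\lambda_a)\,dt .$$
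The exponent of $t$ is nonnegative for $|p|\le1$. Hence $\Phi_a$ is positive, and $\Phi_a$ and $\nabla_\lambda\Phi_a$ are continuous, on the compact set $\{|p|\le1,\ |v|=1,\ \|\lambda\|\le R\}$. It follows that $|\nabla_\lambda\Phi_a|\le C\Phi_a$, and so $|\nabla\log H_p|\le C/|p|$. This settles the range $1/2\le|p|<1$.

For $|p|\le1/2$, put $F(p,\lambda)=\log\sum_aw_aE\,b_a(\lambda_a+\varepsilon)^p$. The expectations are finite for all $|p|<1$ and all $\lambda$, so $F$ is jointly smooth there. Since $F(0,\lambda)=0$,
$$\log H_p(\lambda)=\int_0^1(\partial_pF)(tp,\lambda)\,dt .$$
This function is jointly smooth, including at $p=0$, and compactness gives the bound. □

**Lemma A4.** *For $|p|<1$, both $I_1(p)$ and $I_2(p)$ are finite.*

*Proof.* Interchanging the models replaces $H_p$ by $1/H_{-p}$, and $H_p$ increases with $p$. It is therefore enough to treat $I_2(p)$ for $0<p<1$. Fix $a$ and write $r=r_{1a}$. We prove two estimates.

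The first is that, for $0\le\beta<\nu_1$ and $t\ge0$,
$$E\big[|\varepsilon|^t\,r(y+\varepsilon)^{-\beta}\big]\le C\,(1+r(y))^{-\beta}.\tag{A.2}$$
The projection of $y+\varepsilon$ on $V_{1a}^\perp$ has a uniformly bounded density in $\nu_1$ dimensions. Hence $\sup_yE\,r(y+\varepsilon)^{-q\beta}<\infty$ for some $q>1$. When $r(y)\le1$, Hölder's inequality gives (A.2).

When $r(y)>1$, we have $r(y+\varepsilon)\ge r(y)/2$ on the event $|\varepsilon|\le r(y)/2$. By Hölder's inequality and the normal tail bound, the contribution of the complementary event decays faster than any power of $r(y)$. This proves (A.2).

The second estimate is that, for $\beta>\nu_1-1$,
$$\int_{W_2}\langle\lambda\rangle^{-d_1}(1+r(\lambda_a))^{-\beta}\,d\lambda<\infty.\tag{A.3}$$
The linear map that sends $\lambda\in W_2$ to the projection of $\lambda_a$ on $V_{1a}^\perp$ has rank
$$e=\dim(V_{1a}+V_{2a})-k_1\le\nu_1.$$
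By Condition T, $\dim(V_{1a}+V_{2a})\ge k_2+1$. The kernel of the map therefore has dimension $d_2-e\le d_1-1$. Integrating first over the kernel bounds the integral in (A.3) by
$$C\int_{\mathbb R^e}(1+|x|)^{(d_2-e)-d_1-\beta}\,dx\le C\int_{\mathbb R^e}(1+|x|)^{-1-\beta}\,dx .$$
This is finite because $1+\beta>\nu_1\ge e$.

For $\lambda\in W_2$, we have $r_{2a}(\lambda_a+\varepsilon)\le|\varepsilon|$. By (4.4), and (A.2) with $\beta=p\nu_1$,
$$H_p(\lambda)\le C_p\max_{a\in\mathcal A}\,(1+r_{1a}(\lambda_a))^{-\nu_1}.$$
Now (A.3) gives $I_2(p)<\infty$. □

**The encompassing IBF.** Let $V_0\supset V_1+V_2$ carry its reference prior, and suppose that every training design is proper for this model. The limiting correction factor of the encompassing IBF is $B^*=E\,b_{10}/E\,b_{20}$. For design $a$,
$$b_{i0}=c_{ia}\,r_{0a}^{\nu_0}\,r_{ia}^{-\nu_i},\qquad \nu_0=m-\dim V_0\ge1.$$
By the nested case of Step 1, $B^*$ is positive and smooth. It has the form (4.5) for a smooth positive function $H$. Steps 2 and 3 therefore apply with $H$ in place of $H_p$.

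For $\lambda\in W_2$ and $\sigma=1$, the denominator of $B^*$ is constant. Since $r_{0a}\le\min(|\varepsilon|,r_{1a})$ at $\lambda_a+\varepsilon$,
$$b_{10}\le C\,|\varepsilon|^{\nu_0-1/2}\,r_{1a}^{-(\nu_1-1/2)}.$$
Estimates (A.2) and (A.3), with $\beta=\nu_1-\tfrac12$, give $I_2<\infty$. By symmetry, $I_1<\infty$.

The continuous pairs thus have the form (4.3), with integrable factors in $\lambda$. The ratio of the integrals of these factors is the unique divisor asserted in Section 4.2.
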